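# Coresets for Dependency Networks over Exponential Families: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian dependency networks (DNs) have small coresets and Poisson DNs do not. Which property of a distribution makes the difference? We answer this for all regular exponential families with canonical link. We consider data in the mean domain of the family, and coresets that preserve the deviance whenever it lies in a prescribed range $[s,\Delta s]$. Coresets of size independent of the number of data points exist if and only if the Kullback–Leibler divergence within the family is symmetric up to a constant factor. Otherwise, three variables suffice to force every data point into the coreset. For one-parameter families on the positive side, we determine the optimal size for $d$ variables. At fixed accuracy and fixed $\Delta$ it is $d^{\xi+o(1)}$, where $\xi$ is given by two Assouad-type dimensions of the Fisher information. The exponent is $1$ exactly when the variance is bounded above and away from zero. In all other cases it is at least $2$, and every value in $[2,\infty)$ occurs.

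## 1 Introduction

A convenient way to model many variables jointly is to regress each of them on the others. This yields a dependency network (Heckerman et al., 2000). Since any exponential family can supply the local models, the recipe applies to measurements, counts and categories alike (Allen and Liu, 2013; Hadiji et al., 2015; Yang et al., 2015). On a massive data set, one would like to fit all local models on a single small weighted subset of the data, a *coreset*. Molina, Munteanu and Kersting (2017) asked whether this is possible over the exponential family in general. They gave a positive answer for Gaussians and a negative one for Poissons.

Later work has concentrated on single regressions. Logistic regression and Poisson regression with root links have no small coresets in the worst case, but do under assumptions on the data (Munteanu et al., 2018; Lie and Munteanu, 2024). For a symmetric loss growing with degree $p$, roughly $d^{1+\max\{1,p/2\}}$ points suffice (Musco et al., 2022). Jambulapati et al. (2024) obtain nearly linear size, on a prescribed range of loss values, for nearly symmetric losses that may vary between points but grow at most quadratically. For $\ell_p$ losses, one coreset can serve many responses (Woodruff and Yasuda, 2024). In clustering, exponential families have been treated by assuming that the divergence is comparable to a quadratic form (Lucic et al., 2016). These works give sufficient conditions and individual counterexamples. They do not say which families admit coresets, or what it costs to share one coreset among all nodes of a network.

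We settle both questions for regular families with canonical link, with the same range restriction as Jambulapati et al. Specifically, we show that coresets of size independent of the data set exist if and only if
$$\sup_{P\ne Q}\ \frac{\mathrm{KL}(P\|Q)}{\mathrm{KL}(Q\|P)}<\infty,$$
where $P$ and $Q$ range over the family. For one-parameter families with this property, the optimal size at fixed accuracy and range is $d^{\xi+o(1)}$. Here $\xi=1$ if the variance is bounded above and away from zero, and otherwise
$$\xi=\max\Big\{\frac{1+\alpha}{2},\ \frac{3+\beta}{2}\Big\}\ \ge\ 2 .$$
The number $\alpha$ is the Assouad dimension of the Fisher information, viewed as a measure on the parameter line. The number $\beta$ is the same dimension, computed only on intervals that carry far more information than some other interval of equal length. The first term is the cost of one regression. The second arises when different nodes need different data points. The upper bounds depend only polylogarithmically on the ratio $\Delta$ between the ends of the range. The lower bounds use data in the mean domain of the family, and they also apply to coresets without a range restriction.

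Section 2 introduces DNs and the invariants of a family. Section 3 constructs the coresets, and Section 4 proves the matching negative results. Before concluding, we evaluate the classification on concrete families.

## 2 Dependency Networks over Exponential Families

Fix a regular, minimal exponential family on $\mathbb R^m$,
$$P_\theta(dy)=\exp\big(\langle\theta,y\rangle-A(\theta)\big)\,\nu(dy),\qquad \theta\in\Theta=\{A<\infty\}.$$
We use the following standard facts (Brown, 1986). The set $\Theta$ is open and convex. The function $A$ is smooth on $\Theta$, has a positive definite Hessian, and tends to infinity at every boundary point of $\Theta$. Its gradient is a diffeomorphism from $\Theta$ onto the *mean domain* $\mathcal M$, the interior of the convex hull of the support. For $c\in\Theta$ put
$$f_c(t)=A(c+t)-A(c)-\langle\nabla A(c),t\rangle=\mathrm{KL}(P_c\|P_{c+t}).$$

A data set $X$ has $n$ rows and $d\ge2$ columns, with entries $x_{ij}\in\mathcal M$. We write $c_{ij}=(\nabla A)^{-1}(x_{ij})$. A *dependency network* with parameters $\gamma$ specifies, for each node $j$, an affine function of the other variables. Its value $\theta_{ij}(\gamma)$ on row $i$ is the natural parameter of the distribution predicted for $x_{ij}$. The loss is
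$$F(\gamma)=\sum_{j=1}^dF_j(\gamma),\qquad F_j(\gamma)=\sum_{i=1}^n f_{c_{ij}}\big(\theta_{ij}(\gamma)-c_{ij}\big).$$
This is the negative log pseudo-likelihood relative to the saturated model, that is, half the deviance. For unit-variance Gaussians it is half the sum of squared residuals. We work with the complete graph. Any other graph only restricts $\gamma$, so our upper bounds hold for all graphs simultaneously.

**Definition 1 (quasi-symmetry).** The family is *quasi-symmetric* if there is a constant $K$ with $\mathrm{KL}(P\|Q)\le K\cdot\mathrm{KL}(Q\|P)$ for all of its members $P,Q$.

If $m=1$, then $A''$ is both the variance and the Fisher information. If also $\Theta=\mathbb R$, we define
$$\mu_c(r)=\int_{c-r}^{c+r}A''(\theta)\,d\theta,\qquad \bar f_c(t)=|t|\,\mu_c(|t|),\qquad G(\lambda)=\sup_{c\in\mathbb R,\ r>0}\frac{\mu_c(\lambda r)}{\mu_c(r)} .$$
Note that $G(\lambda\lambda')\le G(\lambda)G(\lambda')$. Throughout, $\log$ is the binary logarithm. The letter $C$ denotes constants that may change from line to line and depend only on the family and on a parameter $\delta$ introduced later.

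The next lemma turns quasi-symmetry into growth conditions. Equivalences of this kind are known in Monge–Ampère theory (Forzani and Maldonado, 2004); see also Kindermann (2019). The asymmetry of a divergence has also been used as a measure of hardness in nearest neighbor search (Abdullah and Venkatasubramanian, 2015).

**Lemma 2.** *The following are equivalent.*

*(a) The family is quasi-symmetric.*

*(b) There are $\rho\in(0,1)$ and $B$ with $f_c(t)\le Bf_c((1-\rho)t)$ whenever $c,c+t\in\Theta$.*

*(c) $\Theta=\mathbb R^m$, and there are $C,p$ with $f_c(\lambda t)\le C|\lambda|^pf_c(t)$ for all $c,t$ and all real $|\lambda|\ge1$.*

*For $m=1$ they are also equivalent to (d): $\Theta=\mathbb R$ and $G(2)<\infty$. In that case*
$$f_c\le\bar f_c\le Cf_c\quad\text{for all }c.\tag{1}$$

**Proof.** Let $g(\lambda)=f_c(\lambda t)$. This function is convex and nonnegative, $g(0)=0$, and
$$\mathrm{KL}(P_{c+\lambda t}\|P_c)=\lambda g'(\lambda)-g(\lambda).\tag{2}$$
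Under (a) we get $\lambda g'\le(K+1)g$. Hence $g(1)\le2^{K+1}g(1/2)$, which is (b).

Assume (b). If $c+t$ could approach a boundary point of $\Theta$ along a ray from $c$, the left side would diverge while the right side stayed bounded. So $\Theta=\mathbb R^m$, and iterating (b) gives (c) for $\lambda\ge1$. In particular,
$$f_{c+t}(-t)=\mathrm{KL}(P_{c+t}\|P_c)\le g'(1)\le g(2)\le Cf_c(t).$$
This line also shows that (c) implies (a). Negative $\lambda$ are covered by
$$f_c(-t)\le\langle\nabla A(c+t)-\nabla A(c-t),t\rangle\le f_{c+t}(-3t)\le Cf_{c+t}(-t)\le Cf_c(t).$$
The first two inequalities follow from convexity; the inner product is the derivative of $\lambda\mapsto f_{c+t}(-\lambda t)$ at $\lambda=2$.

Now let $m=1$. Since $\bar f_c(t)=tf_c'(t)-tf_c'(-t)$, convexity gives $f_c(t)\le\bar f_c(t)\le f_c(2t)+f_c(-2t)$. Thus (c) implies (1), and then (d). Conversely, (d) gives
$$f_c(t)\ge\tfrac{|t|}2\,\mu_{c+t/4}\big(\tfrac{|t|}4\big)\ge\frac{\bar f_c(t)}{2G(5)} .$$
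So $f_c(t)\le2G(2)\bar f_c(t/2)\le Cf_c(t/2)$, which is (b). ∎

For a quasi-symmetric family with $m=1$, let $\mu_*(r)=\inf_c\mu_c(r)$. Call a pair $(c,r)$ *$R$-heavy* if $\mu_c(r)\ge R\mu_*(r)$. Define $G_R(\lambda)$ like $G(\lambda)$, but with the supremum over $R$-heavy pairs only. Call the family *Gaussian-like* if $0<\inf A''\le\sup A''<\infty$.

**Definition 3 (coreset exponent).** Let $\alpha=\inf_{\lambda>1}\log_\lambda G(\lambda)$. For a Gaussian-like family set $\xi=1$. Otherwise set
$$\beta=\inf_{\lambda>1,\ R\ge1}\log_\lambda G_R(\lambda),\qquad \xi=\max\Big\{\frac{1+\alpha}2,\ \frac{3+\beta}2\Big\}.$$

By submultiplicativity, $\alpha=\lim_{\lambda\to\infty}\log_\lambda G(\lambda)$. This is the Assouad dimension of the measure $A''(\theta)\,d\theta$ (see Fraser, 2020). Letting $r\to0$ shows $G(\lambda)\ge\lambda$. So $\alpha\ge1$, with equality for Gaussian-like families.

If the family is not Gaussian-like, then for every $R$ there are $c,c'$ with $A''(c)>RA''(c')$. The pair $(c,r)$ is then $R$-heavy for all small $r$, so $G_R(\lambda)\ge\lambda$. Hence $1\le\beta\le\alpha$ and $\xi\ge2$.

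## 3 Core Dependency Networks for Quasi-Symmetric Families

For weights $w\in\mathbb R^n_{\ge0}$, let $F_w$ and $F_{w,j}$ denote the losses in which row $i$ is weighted by $w_i$. All nodes use the same weights.

**Definition 4 (coreset).** Let $0<\varepsilon\le1/2$, $s>0$ and $\Delta\ge2$. We call $w$ an *$(\varepsilon,s,\Delta)$-coreset* of $X$ if
$$|F_w(\gamma)-F(\gamma)|\le\varepsilon F(\gamma)\qquad\text{whenever } s\le F(\gamma)\le\Delta s .$$
Its size is the number of nonzero weights. Let $\mathrm{size}(d,\varepsilon,\Delta)$ be the supremum, over all $n$, $X$ and $s$, of the smallest size of such a coreset.

We begin with a polynomial bound for every $m$. Given Lemma 2, it follows by sensitivity sampling in the manner of Langberg and Schulman (2010) and Tukan et al. (2020).

**Theorem 5.** *For every quasi-symmetric family, $\mathrm{size}(d,\varepsilon,\Delta)$ is bounded by a polynomial in $d$, $1/\varepsilon$ and $\log\Delta$.*

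**Proof.** The residual arrays $(\theta_{ij}(\gamma)-c_{ij})_{i,j}$ span a linear space $W$ of dimension $D\le d^2m^2+1$. For $r\in W$ let $g_i(r)=\sum_jf_{c_{ij}}(r_{ij})$ and $g=\sum_ig_i$.

Let $S$ be a power of two in $[s,2\Delta s]$. The set $\{g\le S\}$ is compact with nonempty interior in $W$. Choose $b_1,\dots,b_D$ in it with maximal absolute determinant. By Cramer's rule, the set lies in the cube $\{\sum_lt_lb_l:\|t\|_\infty\le1\}$. For $\|t\|_\infty\le2$, convexity and Lemma 2(c) give
$$g_i\Big(\sum_lt_lb_l\Big)\le\frac1D\sum_lg_i(Dt_lb_l)\le\frac{C(2D)^p}{D}\sum_lg_i(b_l)=:M_i(S).$$
Being convex and nonnegative, $g_i$ is therefore $M_i(S)$-Lipschitz on the unit cube with respect to $\|t\|_\infty$. Moreover, $\sum_iM_i(S)\le C(2D)^pS$.

Put $Z=C(2D)^p(\log\Delta+2)$. There is a probability distribution $\pi$ on the rows with $\pi_i\ge M_i(S)/(ZS)$ for all $i$ and $S$. Draw $N$ rows independently from $\pi$, giving each draw of row $i$ the weight $1/(N\pi_i)$. On the cube for $S$, the functions $g_i/\pi_i$ and $g$ are bounded by $ZS$ and are $ZS$-Lipschitz.

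Take a grid of mesh $\varepsilon/(8Z)$ in each cube, and let $N=\lceil CZ^2\varepsilon^{-2}D\log(Z/\varepsilon)\rceil$. By Hoeffding's inequality and a union bound, with positive probability the error is at most $\varepsilon S/4$ at all grid points, for all $S$. It is then at most $\varepsilon S/2$ on each whole cube. For a given $\gamma$, use the $S$ with $S/2<F(\gamma)\le S$. ∎

The optimal exponent needs a finer construction. We repeatedly protect some rows and discard a random half of the rest, as in Talagrand (1990). The next lemma selects the protected rows. Its reweighting step is a regularized version of the one in Cohen et al. (2015), and its iterated covering follows an idea of Jambulapati et al. (2024). The important feature is that the protected set depends on a subspace alone. This will allow many nodes to share it.

We use the dual Sudakov inequality (Ledoux and Talagrand, 1991, (3.15)). It states that for a seminorm $|\cdot|$ on a Euclidean space with standard Gaussian vector $g$, the Euclidean ball of radius $\varrho$ can be covered by at most $\exp(C\varrho^2(\mathbb E|g|)^2/r^2)$ seminorm balls of radius $r$.

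Given $D\ge1$, let
$$\Lambda=10\sqrt D,\qquad H_0(y)=\min\{y^2,|y|\},\qquad H(y)=H_0(y)\cdot\mathbf 1[\,|y|\ge1/\Lambda\,].$$

**Lemma 6.** *Let $n\ge2$ and $N>0$, and let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $D$. One can compute a set $P\subseteq[n]$ with $|P|\le N$ and the following property.*

*Let $B,K,k\ge1$. Let $\psi_1,\dots,\psi_n:\mathbb R\to[0,1]$ be $B$-Lipschitz functions that vanish on $[-1,1]$. Let $T\subseteq V$ be such that every $v\in T$ satisfies*
$$\sum_iH(v_i)\le Kk\qquad\text{and}\qquad|\{i:\psi_i(v_i)\ne0\}|\le k .$$
*Then for independent uniform signs $\sigma_i$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\sup_{v\in T}\Big|\sum_{i\notin P}\sigma_i\psi_i(v_i)\Big|\le CBk\sqrt{KD/N}\,\log^{3/2}(n/\zeta).$$

**Proof.** If $N\ge n$, take $P=[n]$. If $V=\{0\}$, take $P=\emptyset$. Otherwise put $\eta=\Lambda^{-2}n^{-7}$.

*Construction.* We proceed in stages, starting with $J=[n]$. In a stage, let $\tau=4D/|J|$ and initialize $\omega_i=1$ for $i\in J$. Define
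$$Q(v)=\sum_{i\in J}\omega_iv_i^2+\eta\|v\|_2^2,\qquad \ell_i=\omega_i\max_{0\ne v\in V}\frac{v_i^2}{Q(v)} .$$
Expanding in a $Q$-orthonormal basis of $V$ shows that $\sum_{i\in J}\ell_i\le D$.

While some $\ell_i$ exceeds $\tau$, halve that $\omega_i$. Since $\ell_i\le\omega_i/\eta$, each index is halved $O(\log(nD))$ times. Since $Q$ only decreases, every halved index ends with $\ell_i>\tau/2$. So at most $2D/\tau=|J|/2$ indices are halved, and they form the set $J$ of the next stage. The first $J$ with $|J|\le N$ is $P$.

The sum in the lemma is at most $\min\{k,n\}$ in absolute value. The claim is thus trivial if $KD\ge N$ or $k\ge n^2$. So assume $Kk\le n^3$. Then every $v\in T$ has $\|v\|_\infty\le n^3$, and hence $\eta\|v\|_2^2\le\Lambda^{-2}$.

*One stage.* Fix a stage with its final $\omega$, and let $J'\subseteq J$ be the indices that were not halved. Define the seminorm $|v|_*=\max_{i\in J}\sqrt{\omega_i}\,|v_i|$. Then $|v|_*^2\le\tau Q(v)$ on $V$, and $|v_i|\le|v|_*$ for $i\in J'$.

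Let $x=v-v'$ with $v,v'\in T_0:=T\cup\{0\}$. We have $H_0(x_i)\le4H_0(v_i)+4H_0(v_i')$ and $H_0\le\Lambda^{-2}+H$. Also $\omega_ix_i^2\le H_0(x_i)\max\{1,|x|_*\}$. Summing over $J$ and adding the regularizer gives
$$|x|_*^2\le\tau Q(x)\le E\max\{1,|x|_*\},\qquad E:=\tau\Big(\frac{12|J|}{\Lambda^2}+8Kk\Big)=0.48+\frac{32DKk}{|J|}.\tag{3}$$
Hence $T_0$ has $|\cdot|_*$-diameter at most $\max\{1,E\}$. If $E\le1$, then $\psi_i(v_i)=0$ for all $i\in J'$ and $v\in T$, and the stage contributes nothing. So assume $E>1$, in which case $E\le64DKk/|J|$.

*Covering.* For a standard Gaussian $g$ in $(V,Q)$, each $\sqrt{\omega_i}\,g_i$ has variance $\ell_i\le\tau$. Thus $\mathbb E|g|_*\le C\sqrt{\tau\log n}$. By (3), a subset of $T_0$ of diameter at most $r$ lies in a $Q$-ball of squared radius $E\max\{1,r\}/\tau$. By the dual Sudakov inequality, it splits into at most
$$\exp\big(CE\max\{1,r\}\,r^{-2}\log n\big)$$
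parts of diameter at most $r/2$. We start from a power of two $r\ge E$ and iterate. This gives nested partitions $\mathcal A_0,\mathcal A_1,\dots$ of $T_0$, where the parts of $\mathcal A_l$ have diameter at most $2^{-l}$ and $\log|\mathcal A_l|\le CE4^l\log n$.

*Chaining.* Pick a representative in each part, and let $v^l$ represent the part of $\mathcal A_l$ containing $v$. The vector $\Psi(v)=(\psi_i(v_i))_{i\in J'}$ has at most $k$ nonzero entries. Therefore
$$\|\Psi(v^0)\|_2\le\sqrt k,\qquad\|\Psi(v^l)-\Psi(v^{l-1})\|_2\le B\sqrt{2k}\,2^{1-l}.$$
At level $l$ there are at most $|\mathcal A_l|$ such vectors. We stop at $l=\lceil\log n\rceil$, where $\|\Psi(v)-\Psi(v^l)\|_1\le2Bk/n$.

Apply Hoeffding's inequality with a union bound over these vectors, the $O(\log n)$ levels and the $O(\log n)$ stages. With probability at least $1-\zeta$, the inner product of each such vector with $\sigma$ is at most $CB\sqrt{kE\log(n/\zeta)}$ in absolute value. Summing over the levels, the indices in $J'$ contribute at most
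$$CBk\sqrt{KD/|J|}\,\log^{3/2}(n/\zeta).$$
The sets $J'$ partition $[n]\setminus P$. The sizes $|J|$ exceed $N$ and decrease geometrically, so summing over the stages proves the lemma. ∎

For the rest of this section, let $m=1$, let the family be quasi-symmetric, and fix $\delta>0$. Put $p=1+\alpha+\delta$, $q=1+\beta+\delta$ and $M=d^{\xi+\delta}$. For a Gaussian-like family put $p=q=2$ and $M=d$ instead. The *envelope* of the losses is
$$\varphi(t)=\inf_c\bar f_c(t)=|t|\,\mu_*(|t|).$$

We record three growth properties. First, choosing $\lambda_0$ with $G(\lambda_0)\le\lambda_0^{\alpha+\delta}$ and iterating gives a constant $C_1$ such that
$$\bar f_c(\lambda t)\le C_1\lambda^p\bar f_c(t),\qquad\varphi(\lambda t)\le C_1\lambda^p\varphi(t)\qquad(\lambda\ge1).\tag{4}$$
For Gaussian-like families this is immediate with $p=2$.

Second, an interval of radius $\lambda r$ contains $\lfloor\lambda\rfloor$ non-overlapping intervals of radius $r$. So the envelope grows at least quadratically:
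$$\varphi(\lambda t)\ge\tfrac12\lambda^2\varphi(t)\qquad(\lambda\ge1).\tag{5}$$

Third, choose $R$ and $\lambda_1$ with $G_R(\lambda_1)\le\lambda_1^{\beta+\delta}$. Iterating along the radii $t,\lambda_1t,\lambda_1^2t,\dots$ shows that for $0<t\le u$,
$$\bar f_c(u)\le C(u/t)^q\bar f_c(t)\qquad\text{if $(c,r)$ is $R$-heavy for all }r\in[t,u].\tag{6}$$
For a Gaussian-like family, we instead choose $R$ so large that no pair is $R$-heavy.

The halving step divides the entries of the data set into two kinds. Light entries are controlled by the envelope, which is the same for all nodes. Heavy entries must be treated node by node, but they obey the better growth bound (6).

**Lemma 7.** *Given $n\ge2$ rows with positive weights $w$, one can draw weights $w'$ such that the following holds with probability at least $1-1/n-e^{-n/16}$. At most $7n/8$ of the new weights are nonzero, and for all $j$ and all $\gamma$ with $F_{w,j}(\gamma)\le2\Delta s$,*
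$$|F_{w',j}(\gamma)-F_{w,j}(\gamma)|\le\varepsilon_n\max\{F_{w,j}(\gamma),\,s/d\},\qquad\varepsilon_n=C\sqrt{\frac{M\log\Delta}{n}}\,\log^3(nd\log\Delta).$$

**Proof.** Write $g_{ij}=w_if_{c_{ij}}$ and $r_{ij}(\gamma)=\theta_{ij}(\gamma)-c_{ij}$. Let $U\subseteq\mathbb R^n$ be spanned by the all-ones vector, the columns of $X$ and the columns of $(c_{ij})$. It contains every residual vector $(r_{ij}(\gamma))_i$, and its dimension is at most $D=2d+1$. Call the powers of two in $[s/(2dn^2),4\Delta s]$ *heights*. There are $L=O(\log(nd\Delta))$ of them.

*Light and heavy entries.* Fix a height $h$, and define $u_{ij}>0$ by $w_i\bar f_{c_{ij}}(u_{ij})=h$. If $\varphi\equiv0$, call all entries heavy and omit everything below that concerns light entries. Otherwise $\varphi(t)>0$ for all $t\ne0$ by (4). In that case let $a_i$ be the largest power of two with
$$w_i\varphi(a_i/\Lambda)\le\frac{h}{C_1^2R\Lambda^p}.$$
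This number does not depend on $j$. Call the entry $(i,j)$ *light* if $u_{ij}\ge a_i$, and *heavy* otherwise.

By maximality of $a_i$ and (4), we have $w_i\varphi(a_i/\Lambda)\ge h/(C\Lambda^p)$. For $|y|\ge1/\Lambda$, inequalities (1) and (5) then give
$$g_{ij}(a_iy)\ge w_i\varphi(a_iy)/C\ge hy^2\Lambda^{2-p}/C .$$
Consequently,
$$H(t/a_i)\le C\Lambda^{p-2}g_{ij}(t)/h\qquad\text{for all entries and all }t.\tag{7}$$

Now let $(i,j)$ be heavy, and write $c=c_{ij}$ and $u=u_{ij}$. We claim that $(c,r)$ is $R$-heavy for all $r\in[u/\Lambda,u]$. This is trivial if $\varphi\equiv0$. Otherwise it follows from (4) and $u<a_i$, because
$$w_i\bar f_c(r)\ge\frac{h}{C_1}\Big(\frac ru\Big)^p,\qquad w_i\varphi(r)\le C_1\Big(\frac{\Lambda r}u\Big)^pw_i\varphi(u/\Lambda)\le\frac{h}{C_1R}\Big(\frac ru\Big)^p .$$
In particular, Gaussian-like families have no heavy entries.

For $1/\Lambda\le|y|\le1$, inequalities (1) and (6) give $g_{ij}(uy)\ge h|y|^q/C\ge hy^2\Lambda^{2-q}/C$. For $|y|\ge1$, monotonicity of $\mu_c$ gives $g_{ij}(uy)\ge h|y|/C$. Hence
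$$H(t/u_{ij})\le C\Lambda^{q-2}g_{ij}(t)/h\qquad\text{for all heavy entries and all }t.\tag{8}$$

*Protected rows.* For each height $h$, apply Lemma 6 with $N=n/(4L)$ to the subspace
$$V_h=\{(r_i/a_i)_i:r\in U\}.$$
For each height $h$ and each node $j$ that has heavy entries, apply it with $N=n/(4dL)$ to
$$V_{h,j}=\big\{\big(\mathbf 1[(i,j)\text{ is heavy}]\cdot r_i/u_{ij}\big)_i:r\in U\big\}.$$
The union $P$ of all resulting sets has at most $n/2$ rows. Set $w_i'=w_i$ for $i\in P$ and $w_i'=(1+\sigma_i)w_i$ otherwise. By Hoeffding's inequality, at least $n/8$ weights become zero with probability at least $1-e^{-n/16}$.

*Error.* Fix a node $j$ and a power of two $S\in[s/d,4\Delta s]$, and consider all $\gamma$ with $F_{w,j}(\gamma)\le S$. The error is $\sum_{i\notin P}\sigma_ig_{ij}(r_{ij}(\gamma))$. Let $h_0$ be the largest power of two not exceeding $S/n^2$. Every $y\in[0,S]$ decomposes over the heights as
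$$y=\min\{y,h_0\}+\sum_{h_0\le h<S}h\,\chi_h(y),\qquad\chi_h(y)=\min\{1,\max\{0,y/h-1\}\}.$$
The first term contributes at most $nh_0\le S/n$ to the error.

Consider one of the $O(\log n)$ heights $h$ in the sum, and let $k=S/h$. At most $k$ rows have $\chi_h(g_{ij}(r_{ij}(\gamma)))\ne0$. The function $\chi_h\circ g_{ij}$ vanishes on $[-u_{ij},u_{ij}]$. It is also $(C/u_{ij})$-Lipschitz, since wherever $h<g_{ij}(t)<2h$ we have
$$|g_{ij}'(t)|\le w_i\bar f_{c_{ij}}(t)/|t|\le Ch/u_{ij}.$$

We now use the property in Lemma 6 twice, each time with $B=C$ and with $T$ the set of rescaled residual vectors.

- For the light entries outside $P$, use $V_h$ and $\psi_i(y)=\chi_h(g_{ij}(a_iy))$. These functions are admissible because $a_i\le u_{ij}$. By (7) we may take $K=C\Lambda^{p-2}$, so $KD/N\le Cd^{p/2}L/n$.
- For the heavy entries outside $P$, use $V_{h,j}$ and $\psi_i(y)=\chi_h(g_{ij}(u_{ij}y))$. By (8) we may take $K=C\Lambda^{q-2}$, so $KD/N\le Cd^{1+q/2}L/n$.

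In both cases the remaining $\psi_i$ are zero, and $KD/N\le CML/n$. There are at most $2dL^2$ such applications over all $j$, $S$ and $h$, so we take $\zeta=1/(2ndL^2)$. Since $hk=S$, each height contributes at most $CS\sqrt{ML/n}\,\log^{3/2}(ndL)$.

Finally, sum over the heights and use $L\le C\log\Delta\cdot\log(nd)$. For a given $\gamma$, take the least power of two $S\ge\max\{F_{w,j}(\gamma),s/d\}$. ∎

**Theorem 8.** *For every quasi-symmetric family with $m=1$ and every $\delta>0$,*
$$\mathrm{size}(d,\varepsilon,\Delta)\le C\,\frac{d^{\xi+\delta}\log\Delta}{\varepsilon^2}\,\log^6\Big(\frac{d\log\Delta}{\varepsilon}\Big).$$
*For Gaussian-like families this also holds with $\delta=0$.*

**Proof.** Let $n^*=C'M\varepsilon^{-2}\log\Delta\cdot\log^6(d\log\Delta/\varepsilon)$ for a large constant $C'$. Start with unit weights, and apply Lemma 7 while more than $n^*$ rows remain.

As long as the steps succeed, the row counts $n_t$ decrease geometrically. The function $n^{1/4}\varepsilon_n$ is decreasing for $n\ge n^*$. So for large $C'$ we have $\sum_t\varepsilon_{n_t}\le C\varepsilon_{n^*}\le\varepsilon/4$, and the total failure probability is at most $1/10$.

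Let $s\le F(\gamma)\le\Delta s$, and put $y_j=\max\{F_j(\gamma),s/d\}$. By induction, the current weighted loss of node $j$ never exceeds $y_j\prod_t(1+\varepsilon_{n_t})\le2y_j\le2\Delta s$. So Lemma 7 applies in every step, and node $j$ accumulates an error of at most $\varepsilon y_j/2$. Summing over $j$ bounds the total error by $\varepsilon(F(\gamma)+s)/2\le\varepsilon F(\gamma)$. ∎

The proof is a randomized algorithm. Given the numbers $c_{ij}$ and oracles for the univariate thresholds $u_{ij}$ and $a_i$, it uses a number of arithmetic operations polynomial in $n$, $d$ and $\log\Delta$.

The range restriction does not hinder training. It suffices that the range contains the optimal loss with a little room to spare.

**Corollary 9.** *Let $\gamma^*$ minimize $F$, and let $w$ be an $(\varepsilon,s,\Delta)$-coreset with $s\le F(\gamma^*)\le\Delta s/4$. Then every minimizer $\tilde\gamma$ of $F_w$ satisfies $F(\tilde\gamma)\le(1+4\varepsilon)F(\gamma^*)$.*

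**Proof.** By convexity, $F_w\le(1+\varepsilon)F(\gamma^*)$ on the segment from $\gamma^*$ to $\tilde\gamma$. A point of this segment with $F=\Delta s$ would have $F_w\ge2F(\gamma^*)$, so there is none. Hence $\tilde\gamma$ lies in the range, and $(1-\varepsilon)F(\tilde\gamma)\le(1+\varepsilon)F(\gamma^*)$. ∎

## 4 Negative Results on Coresets for Exponential Family DNs

Can quasi-symmetry be dropped, or the exponent $\xi$ be lowered? Neither is possible. Call a data set *separated at level $s>0$* if for each row $l$ there is a parameter $\gamma_l$ under which row $l$ has loss in $[s,1.1s]$, while all other rows together have loss at most $s/10$.

**Lemma 10.** *Let $X$ have $n$ rows and be separated at level $s$. Then every $(1/2,s,2)$-coreset of $X$ has size $n$. Moreover, suppose a data structure stores an arbitrary subset of these rows and estimates any queried loss of at most $2s$ within $s/3$, with probability $2/3$. Then it needs $\Omega(n)$ bits.*

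**Proof.** We have $s\le F(\gamma_l)\le1.2s$. So a coreset satisfies $w_ls\le F_w(\gamma_l)\le1.8s$ for every $l$. If some $w_l$ were zero, we would get $F_w(\gamma_l)\le0.18s<F(\gamma_l)/2$, a contradiction.

For the second claim, the query $\gamma_l$ reveals whether row $l$ was stored. This solves the indexing problem, whose one-way randomized communication complexity is $\Omega(n)$ (see Jayram et al., 2008). ∎

The first construction uses points in convex position, as Molina et al. (2017) did for Poisson regression. Lemma 2 shows that this obstruction is present whenever quasi-symmetry fails.

**Theorem 11.** *If the family is not quasi-symmetric, then for all $d\ge3$ and $n\ge2$ there is a separated data set with $n$ rows and entries in $\mathcal M$.*

**Proof.** Condition (b) of Lemma 2 fails for $\rho=1/n^2$ and $B=20n$. So there are $c,c+t\in\Theta$ with
$$s:=f_c(t)>20n\,f_c\big((1-n^{-2})t\big).$$
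Fix $y_0\in\mathcal M$, a unit vector $e\in\mathbb R^m$ and a small $\vartheta>0$. Let row $i$ be
$$\big(y_0+\vartheta ie,\ \ y_0+\vartheta i^2e,\ \ \nabla A(c),\ \ y_0,\dots,y_0\big).$$
Under $\gamma_l$, every node except the third predicts the constant $(\nabla A)^{-1}(y_0)$. For small $\vartheta$, these nodes have total loss at most $s/20$. The third node predicts
$$c+\Big(1-\frac{(i-l)^2}{n^2}\Big)t,$$
which is an affine function of the first two variables. Its loss is $s$ on row $l$ and at most $s/(20n)$ on every other row. ∎

The second construction starts from nearly orthogonal vectors, a standard tool for lower bounds for $\ell_p$ losses. To obtain the term $(3+\beta)/2$, we give each of many nodes its own group of rows, and we make the node almost indifferent to all other groups.

**Theorem 12.** *For every quasi-symmetric family with $m=1$ and all large $d$, there is a separated data set with entries in $\mathcal M$ and at least $d^\xi/(\log d)^C$ rows.*

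**Proof.** Let $d'=\lfloor d/3\rfloor$ and $\lambda=\sqrt{d'}/\log d'$. For large $d$ and any $N\le d^\xi$, there are $N$ unit vectors in $\mathbb R^{d'}$ whose pairwise inner products are at most $1/\lambda$ in absolute value. Indeed, a pair of normalized random sign vectors violates this with probability at most $2\exp(-(\log d')^2/2)$.

Suppose each row $i$ is assigned one of these vectors, $z_i$, and numbers $b_{i1},\dots,b_{id'}$. Fix $y_0\in\mathcal M$ and a small $\vartheta>0$. We form the data set from three blocks of $d'$ columns, with entries
$$y_0+\vartheta z_{ij},\qquad y_0+\vartheta b_{ij},\qquad A'(b_{ij}),$$
and fill any remaining columns with $y_0$. Call the nodes of the third block *response nodes*. All other nodes predict the constant $(A')^{-1}(y_0)$, so their total loss tends to $0$ with $\vartheta$. Response node $j$ can predict $b_{ij}+\langle z_i,v_j\rangle$ for any vector $v_j$. Its loss on row $i$ is then $f_{b_{ij}}(\langle z_i,v_j\rangle)$.

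It therefore suffices to find, for each row, vectors $v_j$ under which the response nodes have loss exactly $s$ on that row and at most $s/20$ on all other rows together.

*The term $(1+\alpha)/2$.* Since $G(\lambda)\ge\lambda^\alpha$, there is a pair $(c,r)$ with $\mu_c(\lambda r)\ge\lambda^\alpha\mu_c(r)/2$. By (1),
$$s:=f_c(\lambda r)\ge\lambda^{1+\alpha}\bar f_c(r)/C_2$$
for a constant $C_2$. Take $N=\lfloor\lambda^{1+\alpha}/(20C_2)\rfloor$ rows with distinct vectors, and let all $b_{ij}=c$. For row $l$, use $v_1=\lambda rz_l$ and $v_j=0$ for $j\ne1$. Row $l$ has loss $s$, and every other row has loss at most $\bar f_c(r)\le s/(20N)$. This settles Gaussian-like families as well.

*The term $(3+\beta)/2$.* Let the family not be Gaussian-like, and put $R=2d'\lambda G(\lambda)$. Since $G_R(\lambda)\ge\lambda^\beta$, there is an $R$-heavy pair $(c,r)$ with
$$s:=f_c(\lambda r)\ge\lambda^{1+\beta}\bar f_c(r)/C_2 .$$
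By heaviness there is a $c'$ with $\mu_{c'}(r)\le2\mu_c(r)/R$. Hence
$$\bar f_{c'}(\lambda r)\le\lambda G(\lambda)\bar f_{c'}(r)\le\bar f_c(r)/d' .$$

Take $d'$ groups of $N=\lfloor\lambda^{1+\beta}/(40C_2)\rfloor$ rows, with distinct vectors within each group. Let $b_{ij}=c$ if row $i$ is in group $j$, and $b_{ij}=c'$ otherwise. For a row $l$ in group $j$, use $v_j=\lambda rz_l$ and set the other vectors to zero.

Row $l$ has loss $s$. The other rows of its group contribute at most $N\bar f_c(r)$. The rows of the other groups contribute at most $d'N\bar f_{c'}(\lambda r)\le N\bar f_c(r)$. Together this is at most $s/20$, and the number of rows is $d'N\ge d^{(3+\beta)/2}/(\log d)^C$. ∎

Theorems 5, 8, 11 and 12, together with Lemma 10, give our main result.

**Theorem 13 (classification).** *Fix a regular minimal exponential family, $0<\varepsilon\le1/2$ and $\Delta\ge2$. Consider DNs with canonical link, data in the mean domain, and coresets as in Definition 4.*

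1. *If the family is not quasi-symmetric, then for every $d\ge3$ and $n\ge2$ some data set needs all of its $n$ rows.*
2. *If it is quasi-symmetric, then $\mathrm{size}(d,\varepsilon,\Delta)$ is bounded by a polynomial in $d$.*
3. *If it is quasi-symmetric and $m=1$, then $\mathrm{size}(d,\varepsilon,\Delta)=d^{\xi+o(1)}$.*

When the support is an interval, the mean domain is its interior, so the hard instances consist of possible observations. For discrete families they may contain fractional entries. For the usual count models this is easily avoided, along the lines of Molina et al. (2017) and Munteanu et al. (2018).

Suppose $\nu$ lives on the nonnegative integers and has mass at $0$ and $1$, and use the loss $-\ln P_\theta(x)$. Take the $2^{d-1}$ rows $(z,0)$ with $z\in\{0,1\}^{d-1}$. Constant predictors give the first $d-1$ nodes a finite total loss $Z$. The function $-\ln P_\theta(0)$ tends to $0$ as $\theta\to-\infty$, and to infinity as $\theta\to\sup\Theta$. Choose $\theta_0$ with $s=-\ln P_{\theta_0}(0)\ge20Z$. For large $T$, the last node's predictors $\theta_0-T\|z-z_l\|_1$, which are affine in $z$, show that the data set is separated. If all nonnegative integers are in the support, the rows $(i,i^2,0)$ and the predictors $\theta_0-T(i-l)^2$ do the same with $d=3$.

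## 5 Why Gaussians Are Special

The classification can often be read off from the support or from the variance function $\mathrm{Var}(y)=A''((A')^{-1}(y))$.

**Proposition 14.** *(i) A family whose support lies in a half-space is not quasi-symmetric.*

*(ii) Let $m=1$, $\mathcal M=\mathbb R$ and $\mathrm{Var}(y)\asymp(1+|y|)^\kappa$. The family is quasi-symmetric if and only if $\kappa<1$. If $\kappa=0$, then $\xi=1$. For every other $\kappa<1$,*
$$\xi=\max\Big\{2,\ \frac{2-\kappa}{2-2\kappa}\Big\}.$$

**Proof.** (i) By (2), quasi-symmetry gives $\lambda g'\ge(1+1/K)g$. So $f_c$ grows superlinearly in every direction. Along the outer normal of the half-space, it grows at most linearly.

(ii) We have $d\theta/dy=1/\mathrm{Var}(y)$. For $\kappa>1$ the set $\Theta$ is bounded, and for $\kappa=1$ the mean grows exponentially in $\theta$. Both contradict Lemma 2(c).

For $\kappa<1$ we get $\Theta=\mathbb R$ and $A''(\theta)\asymp(1+|\theta|)^b$, where $b=\kappa/(1-\kappa)>-1$. Integrating gives
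$$\mu_c(r)\asymp r(1+|c|+r)^b .$$
Hence $G(\lambda)\asymp\lambda^{1+\max\{b,0\}}$, so the family is quasi-symmetric and $\alpha=1+\max\{b,0\}$. It is Gaussian-like exactly when $b=0$.

If $b<0$, then $\beta=\alpha=1$. If $b>0$, then $\mu_*(r)\asymp r(1+r)^b$. For $R$ large in terms of $\lambda$, an $R$-heavy pair must then have $|c|\ge\lambda r$. So $G_R(\lambda)\le C\lambda$, and again $\beta=1$. Inserting these values into Definition 3 gives the formula. ∎

For example, consider the family with base density $e^{-|y|^a}$. For $a>1$, Laplace's method gives $\kappa=2-a$. For $a=1$, the set $\Theta=(-1,1)$ is bounded. Table 1 collects the consequences. In particular, the exponents that occur are exactly $\{1\}\cup[2,\infty)$.

| Family | Worst-case coreset size |
|---|---|
| Gaussian with known variance, and all Gaussian-like families | $d^{1+o(1)}$ |
| Base density $e^{-\lvert y\rvert^a}$ with $a\ge4/3$, $a\ne2$ | $d^{2+o(1)}$ |
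| Base density $e^{-\lvert y\rvert^a}$ with $1<a<4/3$ | $d^{a/(2a-2)+o(1)}$ |
| Base density $e^{-\lvert y\rvert}$, Bernoulli, categorical, Poisson, negative binomial, gamma, Gaussian with both natural parameters regressed | all $n$ rows |

*Table 1: Optimal coreset sizes in the setting of Theorem 13.*

The jump at $a=2$ is caused by the network. For a single regression, the proof of Lemma 7 works with one subspace per height: rescale every row by its $u_{ij}$, use (4) in place of (6), and take $N=n/(2L)$. Together with the first construction in Theorem 12, this shows that one regression has exponent $(1+\alpha)/2$. For $a>2$, each local model thus has a coreset of size $d^{1+o(1)}$, but the network needs $d^{2+o(1)}$ rows. The observation of Molina et al. that one coreset of nearly linear size serves all nodes extends to the Gaussian-like families and to no other one-parameter family.

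## 6 Conclusions

We have determined which exponential families with canonical link admit coresets for dependency networks, when the loss is to be preserved on a prescribed range. The criterion is that the Kullback–Leibler divergence be symmetric up to a constant. For one-parameter families, the geometry of the Fisher information also gives the optimal exponent of the coreset size.

Several questions remain. We do not know the exponent for vector-valued sufficient statistics, or how it changes when the data of a discrete quasi-symmetric family are confined to the support. It would also be interesting to characterize the families for which the range restriction can be removed, and to extend the classification to other link functions.
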